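\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\X{\mathsf X}
\def\Y{\mathsf Y}
\def\G{\mathsf G}
\def\F{\mathsf F}
\def\J{\mathcal J}
\def\e{\mathrm e}
\def\TV{\mathrm{TV}}
\def\one{\mathbf 1}

\begin{document}

\title{Subgeometric rates of convergence of Markov chains\\ and the starting state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an aperiodic positive Harris recurrent chain converges in total
variation at rate $r$ from a set of starting states of positive stationary
measure. When $r$ is log-concave and $1/r$ is a subexponential tail, we
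determine by an integral test which rates must then hold from almost every
state. We give corresponding tests for $f$-norms and, under a regularity
condition on $\log r$, for reversible chains. For $r(n)=\exp(cn^\gamma)$ with
$0<\gamma<1$, the total variation rate $r$ itself extends to almost every state
for all chains if and only if $\gamma<1/2$, and for all reversible chains if and
only if $\gamma<2/3$.
\end{abstract}

\section{Introduction}

Consider a Markov kernel $P$ on a measurable space $(\X,\mathcal X)$, where
$\mathcal X$ is countably generated. We call $P$ \emph{ergodic} if it is
aperiodic and positive Harris recurrent, and we write $\pi$ for its invariant
probability. Given a measurable function $f\geq1$ and a signed measure $\mu$,
put $\|\mu\|_f=|\mu|(f)$. The choice $f\equiv1$ gives the total variation norm
$\|\mu\|_\TV$. For an increasing rate function $r$, the states from which the
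chain converges at rate $r$ form the set
\begin{equation}\label{eq:G}
 \G_f=\Bigl\{x\in\X:\ \limsup_{n\to\infty}r(n)\,\|P^n(x,\cdot)-\pi\|_f<\infty\Bigr\}\;.
\end{equation}
Douc, Moulines and Soulier \cite{DMS} remark in their introduction that the
starting state affects the bounds but not the rate of convergence. This is so
for the rates that they deduce from a drift condition. We ask whether it is so
for the actual rate of the chain: does $\pi(\G_f)>0$ imply $\pi(\G_f)=1$? If
not, how much slower can the convergence be outside $\G_f$?

Solidarity theorems of this kind go back to \cite{Kendall} and \cite{VereJones},
which show that geometric convergence is a class property of countable chains;
see \cite{NTw} for general state spaces. On a countable space the question is
one of renewal theory. Remainder estimates in the renewal theorem are found in
\cite{SW,Rogozin,CNW,Grubel}, and polynomial rates for countable chains in
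\cite{Pitman,Isola}.

On general state spaces, subgeometric upper bounds are obtained from moments of
return times \cite{NT,TT} or from drift conditions \cite{DFMS,DMS,AFV,CM}. Lower
bounds under Lyapunov conditions are given in \cite{BM}. The summability of
mixing coefficients is related to moments of return times in \cite{Bolthausen}
and \cite[Chapter~9]{Rio}, and rates of $\beta$-mixing are deduced from a drift
condition in \cite{MS}. To our knowledge, the zero-one law for the set
\eqref{eq:G} on a general state space has not been examined.

We show that the answer depends on the rate. Let $L=\log r$ be concave and let
$1/r$ be a subexponential tail. Then $\pi(\G_1)\in\{0,1\}$ for all ergodic
kernels if and only if
\[
 \int_1^\infty L'(t)^2\,dt<\infty\;.
\]
If $-tL''(t)/L'(t)$ eventually stays between two positive constants, the
necessary and sufficient condition for reversible kernels is
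\[
 \int_1^\infty L'(t)\sqrt{-L''(t)}\,dt<\infty\;.
\]
For $r(t)=\exp(ct^\gamma)$, these conditions read $\gamma<1/2$ and
$\gamma<2/3$. For general $f$-norms, the zero-one law fails for each of the
rates considered, polynomial rates included.

These statements follow from Theorem~\ref{theo:main}, which gives in each of the
three cases an exact test for the factor that may be lost outside $\G_f$. The
usual rates are discussed in Section~\ref{sec:rates}, and situations in which
nothing is lost in Section~\ref{sec:monotone}. The upper bounds are proved in
Section~\ref{sec:upper}, by regeneration and, in the reversible case, by a
maximal inequality. Section~\ref{sec:lower} constructs the chains which show
that they are sharp.

\section{Integral tests for the rate of convergence}

No drift condition is imposed on the chain. The assumptions concern the rate
$r=\e^L$.
\begin{enumerate}
\item[(A1)] The function $L:[0,\infty)\to[0,\infty)$ is continuous, concave,
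 increasing and unbounded, with $L(0)=0$. It is continuously differentiable on
 $(0,\infty)$.
\item[(A2)] The function $1/r$ is a subexponential tail. That is, if $Y_1,Y_2$
 are independent and $\PP(Y_i>t)=1/r(t)$, then $\PP(Y_1+Y_2>t)\sim2/r(t)$ as
 $t\to\infty$.
\item[(A3)] The function $L$ is twice continuously differentiable on
 $(0,\infty)$, and there exist $c_1,c_2,t_0>0$ such that
 $c_1\leq-tL''(t)/L'(t)\leq c_2$ for all $t\geq t_0$.
\end{enumerate}
Assumption (A3) is needed only for reversible chains. Logarithmic, polynomial
and stretched exponential rates satisfy all three assumptions; cf.\
Section~\ref{sec:rates}.

The loss in the rate is measured by a non-decreasing function
$M:[0,\infty)\to[1,\infty)$. We consider three classes of pairs $(P,f)$ and
attach an integral to each.
\begin{align*}
 &\text{Case 1: $P$ is ergodic and $f\equiv1$;}
 & I_1(M)&=\int_1^\infty\frac{L'(t)^2}{M(t)}\,dt\;.\\
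 &\text{Case 2: $P$ is ergodic and reversible, and $f\equiv1$;}
 & I_2(M)&=\int_1^\infty\frac{L'(t)\sqrt{-L''(t)}}{M(t)}\,dt\;.\\
 &\text{Case 3: $P$ is ergodic, $f\geq1$ and $\pi(f)<\infty$;}
 & I_3(M)&=\int_1^\infty\frac{L'(t)}{M(t)}\,dt\;.
\end{align*}

\begin{theorem}\label{theo:main}
Let $i\in\{1,2,3\}$. Assume {\rm(A1)} and {\rm(A2)}, and also {\rm(A3)} if
$i=2$. Let $M:[0,\infty)\to[1,\infty)$ be non-decreasing.
\begin{enumerate}
\item[\rm(i)] Suppose that $I_i(M)<\infty$. For every pair $(P,f)$ of Case~$i$
 such that $\pi(\G_f)>0$, there is a set $\F$ with $\pi(\F)=1$ such that, for
 all $x,x'\in\F$,
 \begin{equation}\label{eq:merge}
  \lim_{n\to\infty}\frac{r(n)}{M(n)}\,\|P^n(x,\cdot)-P^n(x',\cdot)\|_f=0\;.
 \end{equation}
 In particular, $\|P^n(x,\cdot)-\pi\|_f=O(M(n)/r(n))$ for all $x\in\F$.
\item[\rm(ii)] Suppose that $I_i(M)=\infty$. There is a pair $(P,f)$ of
 Case~$i$, on a Polish space, such that $\pi(\G_f)>0$ and
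 \begin{equation}\label{eq:bad}
  \pi\Bigl\{x:\ \limsup_{n\to\infty}\frac{r(n)}{M(n)}\,
  \|P^n(x,\cdot)-\pi\|_f=\infty\Bigr\}>0\;.
 \end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The kernels constructed for (ii) satisfy $P(x,\cdot)\ll\pi$ for all $x$, and
$x\mapsto P(x,\cdot)$ is continuous in total variation. Thus the strong Feller
property does not improve the tests.
\end{remark}

\begin{remark}
The first two integrals can be understood informally as Borel--Cantelli series.
The states which favour an excursion of length about $t$ may fill a set of
measure almost $L'(t)$ without spoiling the rate elsewhere. For a general chain,
this can be arranged independently in successive time windows of width
$1/L'(t)$. Reversibility forces windows of width $1/\sqrt{-L''(t)}$, and for
stretched exponential rates there are far fewer of those.
\end{remark}

The choice $M\equiv1$ answers the question of the introduction. It also shows
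that when the rate is independent of the starting state for all chains, so is
the asymptotic constant.

\begin{corollary}\label{coro:zeroone}
Under {\rm(A1)} and {\rm(A2)}, the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] $I_1(1)<\infty$.
\item[\rm(b)] For every ergodic kernel,
 $\limsup_n r(n)\|P^n(x,\cdot)-\pi\|_\TV$ is $\pi$-almost everywhere equal to a
 constant in $[0,\infty]$.
\item[\rm(c)] For every ergodic kernel, $\pi(\G_1)\in\{0,1\}$.
\end{enumerate}
If {\rm(A3)} also holds, the same is true for reversible ergodic kernels, with
$I_2(1)$ in place of $I_1(1)$.
\end{corollary}

\begin{proof}
Assume (a). If $\pi(\G_1)=0$, then (b) holds with the constant $\infty$.
Otherwise it follows from \eqref{eq:merge} and the triangle inequality. Clearly
(b) implies (c), and (c) implies (a) by Theorem~\ref{theo:main}(ii).
\end{proof}

Since $L$ is unbounded, $I_3(1)=\infty$, so there is no zero-one law in Case~3.
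More precisely, for $q\geq0$, the integral $I_3((1+L)^q)$ is finite if and only
if $q>1$.

\subsection{The usual subgeometric rates}\label{sec:rates}

Assumption (A2) can be checked by differentiation.

\begin{lemma}
Assumptions {\rm(A1)} and {\rm(A3)} imply {\rm(A2)}.
\end{lemma}

\begin{proof}
Put $\theta=2^{-c_1}<1$. Then $L'(2u)\leq\theta L'(u)$ for $u\geq t_0$. Hence
$L'(t)\to0$ and, for $0\leq y\leq t/2$,
\[
 L(t)-L(t-y)\leq L(2y)-L(y)\leq\int_0^yL'(2u)\,du\leq\theta L(y)+L(2t_0)\;.
\]
We have
$r(t)\PP(Y_1+Y_2>t)=2\PE[r(t)/r(t-Y_1);\,Y_1\leq t/2]+r(t)/r(t/2)^2$. The last
term tends to $0$, by the above bound with $y=t/2$. Since $L(Y_1)$ is a standard
exponential variable, the expectation tends to $1$ by dominated convergence.
\end{proof}

\paragraph{Polynomial and logarithmic rates.}
Let $r(t)=(1+t)^\alpha$ or $r(t)=\log^\alpha(\e+t)$, with $\alpha>0$. Then
$-tL''/L'\to1$ and $L'(t)=O(1/t)$, so that $I_1(1)<\infty$. In total variation,
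these rates hold from almost all starting states or from almost none. In
$f$-norm, a polynomial rate can deteriorate by more than a factor $\log n$ on a
set of positive measure, but not by a factor $\log^qn$ with $q>1$.

\paragraph{Stretched exponential rates.}
Let $r(t)=\exp(ct^\gamma)$, with $c>0$ and $0<\gamma<1$. Then
$-tL''/L'=1-\gamma$, and the numerators in $I_1,I_2,I_3$ are multiples of
$t^{2\gamma-2}$, $t^{3\gamma/2-2}$ and $t^{\gamma-1}$. This gives the following
table. Outside the range of the zero-one law, a function $M$ which has the form
shown for large $t$, with $q\geq0$, falls under (i) if $q>1$ and under (ii) if
$q\leq1$.
\begin{center}
\begin{tabular}{lcc}
 & zero-one law & loss $M(t)$ otherwise\\ \hline
total variation & $\gamma<1/2$ & $t^{2\gamma-1}\log^qt$\\
total variation, reversible chains & $\gamma<2/3$ & $t^{3\gamma/2-1}\log^qt$\\
$f$-norms & never & $t^{\gamma}\log^qt$
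\end{tabular}
\end{center}

\paragraph{Rates generated by a concave function.}
The rates of \cite{DFMS,DMS} are $r_\phi=\phi\circ H_\phi^{-1}$, where $\phi$ is
concave and $H_\phi(v)=\int_1^vdu/\phi(u)$. For $r=r_\phi/\phi(1)$ we have
$L'=\phi'\circ H_\phi^{-1}$. Thus $L$ is concave, and $I_1(1)<\infty$ becomes
$\int^\infty\phi'(v)^2\phi(v)^{-1}dv<\infty$. If $\phi$ is smooth and
$\phi(v)=cv/\log^\alpha v$ for large $v$, with $\alpha>0$, then (A3) holds and
$L'(t)\asymp t^{-\alpha/(1+\alpha)}$. The zero-one law for this rate in total
variation holds if and only if $\alpha>1$, and for reversible chains if and only
if $\alpha>1/2$.

\subsection{Countable and stochastically monotone chains}\label{sec:monotone}

In total variation, the loss is not visible on average over the starting state.
It is also absent for countable chains, and for real valued monotone chains of
the type considered in \cite[Section~2.2]{DMS}. Recall that a kernel on a Borel
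subset of $\mathbb R$ is stochastically monotone if it maps bounded
non-decreasing functions to non-decreasing functions.

\begin{proposition}\label{prop:noloss}
Assume {\rm(A1)} and {\rm(A2)}. Let $P$ be ergodic, with $\pi(\G_1)>0$. Then
\begin{equation}\label{eq:beta}
 \int\pi(dx)\,\|P^n(x,\cdot)-\pi\|_\TV=O(1/r(n))\;,
\end{equation}
and $r(n)\|P^n(x,\cdot)-P^n(x',\cdot)\|_\TV\to0$ in
$\pi\otimes\pi$-probability. The latter convergence holds for all $x,x'$ in a
set of $\pi$-measure one in each of the following situations.
\begin{enumerate}
\item[\rm(a)] The space $\X$ is countable.
\item[\rm(b)] The space $\X$ is a Borel subset of $\mathbb R$ and $P$ is
 stochastically monotone. Moreover, there are a set $C=\X\cap(-\infty,x_0]$ with
 $\pi(C)>0$, a constant $\epsilon_0>0$ and a probability $\nu_0$ such that
 $P(x,\cdot)\geq\epsilon_0\nu_0$ for all $x\in C$.
\end{enumerate}
\end{proposition}

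\begin{remark}\label{rem:beta}
The left-hand side of \eqref{eq:beta} is twice the $\beta$-mixing coefficient of
the stationary chain. In Cases~1 and~2, Theorem~\ref{theo:main}(i) remains true
when the hypothesis $\pi(\G_1)>0$ is replaced by \eqref{eq:beta}; see
Step~\ref{step:reduction}. The chains of Theorem~\ref{theo:main}(ii) satisfy
\eqref{eq:beta}, by the proposition. Hence $I_1$ and $I_2$ also decide exactly
which almost everywhere rates $r/M$ follow from the mixing rate $r$.
\end{remark}

\section{Proof of Theorem~\ref{theo:main}(i) and Proposition~\ref{prop:noloss}}
\label{sec:upper}

Write $w=1/r$ and $h=L'$. The letter $c$ denotes positive constants which may
change from line to line. The variables $Y,Y_1,Y_2,\dots$ are independent with
tail $w$. We use two standard consequences of (A2); see \cite[Lemmas~1.3.5
and~A3.15]{EKM}. First, $w(t+1)\sim w(t)$, so that $h$ decreases to $0$. Second,
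for $K\geq1$ and $\delta>0$, there is a constant $c$ such that
\begin{equation}\label{eq:kesten}
 \PP(D_1+\dots+D_k>t)\leq c\,(1+\delta)^k\,w(t)\;,\qquad k\geq1,\ t\geq0\;,
\end{equation}
whenever the $D_i$ are independent, non-negative and have tails bounded by $Kw$.
This is Kesten's bound for the subexponential tail $\min(1,Kw)$.

Steps~\ref{step:conv} to~\ref{step:transfer} are renewal estimates of a
classical type, cf.\ \cite{Rogozin,CNW,Grubel,NT}. We prove them in the form
needed here. In these steps, $P$ is ergodic and
\begin{equation}\label{eq:minor}
 P(x,\cdot)\geq s(x)\,\nu\;,\qquad s=\epsilon\one_C\;,\qquad\kappa:=\pi(s)>0\;,
\end{equation}
for some probability $\nu$. Define the sub-Markov kernel $Q=P-s\otimes\nu$ and
\[
 g_n=Q^n1\;,\qquad b_n=\nu(g_n)\;,\qquad B_n=\sum_{k>n}b_k\;.
\]
Thus $g_n(x)$ is the probability that no regeneration occurs in the first $n$
steps, and $g_{n-1}-g_n=Q^{n-1}s$. It is well known \cite{Nummelin} that
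$g_n\downarrow0$ and
\begin{equation}\label{eq:pi}
 \pi=\kappa\sum_{k\geq0}\nu Q^k\;.
\end{equation}
Put $u_0=1$, $u_n=\nu P^{n-1}s$ for $n\geq1$, and $a_n=u_n-\kappa$. Then $(u_n)$
is the renewal sequence of the law $(b_{k-1}-b_k)_{k\geq1}$. This law is
aperiodic, because $u_n\to\kappa>0$. Decomposing at the first and at the last
regeneration gives
\begin{equation}\label{eq:firstlast}
 P^n(x,\cdot)=Q^n(x,\cdot)+\sum_{k=1}^n(g_{k-1}-g_k)(x)\,\nu P^{n-k}\;,\qquad
 \nu P^n=\sum_{k=0}^nu_{n-k}\,\nu Q^k\;.
\end{equation}
Taking total masses in the second identity yields $\sum_{k\leq n}b_ku_{n-k}=1$.
Convolving that identity with $(b_k)$ then gives
$\sum_{k\leq n}b_k\,\nu P^{n-k}=\sum_{k\leq n}\nu Q^k$. Together with
\eqref{eq:pi}, we obtain
\begin{align}
 \nu P^n-\pi&=\sum_{k=0}^na_{n-k}\,\nu Q^k-\kappa\sum_{k>n}\nu Q^k\;,
 \label{eq:id1}\\
 \kappa B_n&=\sum_{k=0}^nb_k\,a_{n-k}\;,\label{eq:id2}\\
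 \sum_{k>n}\nu Q^k&=B_n\,\pi-\sum_{k=0}^nb_k\,(\nu P^{n-k}-\pi)\;.\label{eq:id3}
\end{align}

\begin{step}\label{step:conv}
Let $(p_k)_{k\geq0}$ be non-negative and summable, with
$\sum_{k>n}p_k=O(M(n)w(n))$. Then $\sum_{k\leq n}p_kw(n-k)=O(M(n)w(n))$. If
moreover $p_n=o(M(n)w(n))$, then
\begin{equation}\label{eq:conv}
 \lim_{J\to\infty}\limsup_{n\to\infty}\frac{r(n)}{M(n)}
 \sum_{J<k\leq n}p_k\,w(n-k)=0\;.
\end{equation}
\end{step}

\begin{proof}
There is a constant $c$ such that $\sum_{k>t}p_k\leq cM(t)w(t)$ for all real
$t\geq0$. For $n\geq2J$, this gives
\begin{align*}
 \sum_{J<k\leq n-J}p_k\,\PP(Y>n-k)
 &\leq\PE\Bigl[\one_{\{Y>J\}}\sum_{k>J\vee(n-Y)}p_k\Bigr]\\
 &\leq cM(n)\,\PP(Y_1>J,\ Y_2>J,\ Y_1+Y_2>n)\;.
\end{align*}
The last probability equals $\PP(Y_1+Y_2>n)-2\PP(Y_1\leq J,\,Y_1+Y_2>n)$, which
is equivalent to $2w(J)w(n)$ by (A2). For fixed $J$, the terms with $k\leq J$
are $O(w(n))$. Those with $n-J<k\leq n$ are $O(M(n)w(n))$, and they are
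$o(M(n)w(n))$ under the additional assumption.
\end{proof}

If $B_n=O(w(n))$, the bound $b_n\leq B_{n-k}/k$, with $k$ fixed and arbitrary,
shows that $b_n=o(w(n))$. Thus \eqref{eq:conv} then holds for $p_k=b_k$ and
$M\equiv1$.

\begin{step}\label{step:inversion}
Assume that $B_n=O(w(n))$. Let $(v_n)$ be a real sequence and put
$\tilde v_n=\sum_{k\leq n}b_kv_{n-k}$. If $\tilde v_n=O(w(n))$, then
$v_n=O(w(n))$. If $\tilde v_n=o(w(n))$, then $v_n=o(w(n))$.
\end{step}

\begin{proof}
We adapt the compactness argument of \cite{EFP}. If the first assertion fails,
choose $n_j\to\infty$ such that
$r(n_j)|v_{n_j}|=\max_{k\leq n_j}r(k)|v_k|\to\infty$. If the first holds and the
second fails, choose $n_j\to\infty$ such that $r(n_j)|v_{n_j}|$ tends to
$\limsup_nr(n)|v_n|\in(0,\infty)$. In both cases, for $j$ large,
$|v_k/v_{n_j}|\leq c\,r(n_j)w(k)$ for all $k\leq n_j$. Moreover, for each
$i\geq0$,
\[
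 \limsup_j|v_{n_j-i}/v_{n_j}|\leq1\;,\qquad\lim_j\tilde v_{n_j-i}/v_{n_j}=0\;.
\]
Along a subsequence, $v_{n_j-i}/v_{n_j}\to z_i$ for all $i\geq0$, with $z_0=1$
and $|z_i|\leq1$. By \eqref{eq:conv}, we may pass to the limit in the sum
defining $\tilde v_{n_j-i}/v_{n_j}$. This yields
\begin{equation}\label{eq:z}
 \sum_{k\geq0}b_kz_{i+k}=0\;,\qquad i\geq0\;.
\end{equation}
Subtracting two consecutive relations gives
$z_i=\sum_{k\geq1}(b_{k-1}-b_k)z_{i+k}$. Hence $z_i=1$ implies $z_{i+k}=1$
whenever $b_{k-1}>b_k$. By aperiodicity, $z_i=1$ for all large $i$, which
contradicts \eqref{eq:z}.
\end{proof}

\begin{step}\label{step:nu}
Let $f:\X\to[1,\infty]$ satisfy $\pi(f)<\infty$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\|\nu P^n-\pi\|_f=O(w(n))$;
\item[\rm(b)] $\nu P^ns-\pi(s)=O(w(n))$ and $\nu P^nf-\pi(f)=O(w(n))$;
\item[\rm(c)] $\sum_{k>n}\nu Q^kf=O(w(n))$.
\end{enumerate}
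They imply that $B_n=O(w(n))$ and $\|\nu P^n-\nu P^{n-1}\|_\TV=o(w(n))$.
\end{step}

\begin{proof}
Clearly (a) implies (b). Assume (b). Let $Z$ have law $(\kappa b_k)_{k\geq0}$
and be independent of $Y,Y_1,Y_2,\dots$ By \eqref{eq:id2}, there is a constant
$K$ such that $\PP(Z>n)\leq K\,\PP(Z\leq n<Z+Y)$ for all integers $n\geq0$. With
$\theta=K/(1+K)<1$, this reads
\[
 \PP(Z>n)\leq\theta\,\PP(Z+\lceil Y\rceil>n)\;.
\]
Put $U_k=\lceil Y_1\rceil+\dots+\lceil Y_k\rceil$, with $U_0=0$. Conditioning on
$U_k$ gives $\PP(Z+U_k>n)\leq\PP(U_k>n)+\theta\,\PP(Z+U_{k+1}>n)$. By iteration
and \eqref{eq:kesten},
\[
 \kappa B_n=\PP(Z>n)\leq\sum_{k\geq1}\theta^k\,\PP(U_k>n)=O(w(n))\;.
\]
Now (c) follows from \eqref{eq:id3}, evaluated at $f$, and
Step~\ref{step:conv}.

Assume (c). Then $B_n=O(w(n))$ since $f\geq1$, and $a_n=O(w(n))$ by
\eqref{eq:id2} and Step~\ref{step:inversion}. So (a) follows from \eqref{eq:id1}
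and Step~\ref{step:conv} with $p_k=\nu Q^kf$.

Finally, put $v_0=1$ and $v_n=u_n-u_{n-1}$ for $n\geq1$. Then $\tilde v_n=0$ for
$n\geq1$, so that $v_n=o(w(n))$ by Step~\ref{step:inversion}. By
\eqref{eq:firstlast} and \eqref{eq:conv},
$\|\nu P^n-\nu P^{n-1}\|_\TV\leq\sum_{k\leq n}b_k|v_{n-k}|=o(w(n))$.
\end{proof}

\begin{step}\label{step:transfer}
Assume that the conditions of Step~\ref{step:nu} hold.
\begin{enumerate}
\item[\rm(a)] If $\mu$ is a finite measure and $\mu(g_n)=o(M(n)w(n))$, then
 \[
  \int\mu(dx)\,\|P^n(x,\cdot)-\nu P^n\|_\TV=o(M(n)w(n))\;.
 \]
\item[\rm(b)] If $M(n)\to\infty$ and $Q^nf(x)=o(M(n)w(n))$, then
 $\|P^n(x,\cdot)-\pi\|_f=o(M(n)w(n))$.
\end{enumerate}
\end{step}

\begin{proof}
The first identity in \eqref{eq:firstlast} gives
\begin{align}
 \|P^n(x,\cdot)-\nu P^n\|_\TV&\leq2g_n(x)
 +\sum_{k=1}^n(g_{k-1}-g_k)(x)\,\|\nu P^{n-k}-\nu P^n\|_\TV\;,\label{eq:tr1}\\
 \|P^n(x,\cdot)-\pi\|_f&\leq Q^nf(x)+\pi(f)g_n(x)
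 +c\sum_{k=1}^n(g_{k-1}-g_k)(x)\,w(n-k)\;.\label{eq:tr2}
\end{align}
By Step~\ref{step:nu}, the norm under the sum in \eqref{eq:tr1} is at most
$cw(n-k)$, and it is $o(w(n))$ for each fixed $k$. Integrating, and applying
\eqref{eq:conv} with $p_k=\mu(g_{k-1}-g_k)$, proves (a). For (b), note that
$g_n\leq Q^nf$, and that $w(n-k)=o(M(n)w(n))$ for each fixed $k$. It remains to
apply \eqref{eq:conv} to the sum in \eqref{eq:tr2}.
\end{proof}

\begin{step}\label{step:reduction}
In proving Theorem~\ref{theo:main}{\rm(i)}, we may assume \eqref{eq:minor} and
the conditions of Step~\ref{step:nu}, with $\nu=\pi(\cdot\mid C)$ in Case~2. It
is then enough to show that
\begin{equation}\label{eq:goal}
 Q^nf(x)=o(M(n)w(n))\quad\text{for $\pi$-almost every $x$.}
\end{equation}
\end{step}

\begin{proof}
For $\pi$-almost every $x$, $P^nf(x)$ is finite for all $n$. So for $K$ large,
the set $A$ of points $x$ such that $\|P^n(x,\cdot)-\pi\|_f\leq Kw(n)$ for all
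$n$ has positive measure. We only use the consequence
\begin{equation}\label{eq:A}
 \pi(A)>0\;,\qquad\int_A\pi(dx)\,\|P^n(x,\cdot)-\pi\|_f=O(w(n))\;,
\end{equation}
which also covers Remark~\ref{rem:beta}. By \cite[Theorem~5.2.2]{MT}, there are
a set $C\subset A$ with $\pi(C)>0$, an integer $m\geq1$, a constant
$\epsilon>0$ and a probability $\nu$ with $\nu(C)=1$ such that
$P^m\geq\epsilon\one_C\otimes\nu$. Since $\pi\geq\epsilon\pi(C)\nu$, the density
$\varrho=d\nu/d\pi$ is bounded. In Case~2, for every measurable set $E$,
\[
 \nu P^m(E)=\int_EP^m\varrho\,d\pi\geq\epsilon\,\pi(\varrho^2)\,\pi(E\cap C)
 \geq\epsilon\,\pi(E\cap C)\;.
\]
Hence $P^{2m}(x,E)\geq\epsilon^2\one_C(x)\pi(E\cap C)$. After changing $m$ and
$\epsilon$, we may therefore take $\nu=\pi(\cdot\mid C)$.

In all cases, \eqref{eq:A} gives $\|\nu P^n-\pi\|_f=O(w(n))$. Now replace $P$ by
the ergodic kernel $P^m$, and $L(t),M(t)$ by $L(mt),M(mt)$. This affects neither
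the assumptions on $L$ nor the finiteness of $I_i(M)$. In Case~3, replace also
$f$ by $\bar f=\sum_{k<m}P^kf$. Condition (b) of Step~\ref{step:nu} then holds.
For $k<m$ we have $\|\mu P^k\|_\TV\leq\|\mu\|_\TV$ and
$\|\mu P^k\|_f\leq\|\mu\|_{\bar f}$. Also $M$ is non-decreasing and
$w(t+k)\sim w(t)$. So the conclusions for $P^m$ imply those for $P$.

Finally, \eqref{eq:goal} yields both conclusions of (i) through
Step~\ref{step:transfer}. In Cases~1 and~2, use part (a) with $\mu=\delta_x$. In
Case~3, use part (b), noting that $I_3(M)<\infty$ forces $M\to\infty$.
\end{proof}

\begin{step}\label{step:13}
The estimate \eqref{eq:goal} holds in Cases~1 and~3.
\end{step}

\begin{proof}
By \eqref{eq:pi}, it suffices to prove it almost everywhere for each measure
$\mu=\nu Q^k$, $k\geq0$. Put $\tau_j=L^{-1}(j)$ and $n_j=\lfloor\tau_j\rfloor$,
so that $\int_{\tau_{j-1}}^{\tau_j}h=1$.

In Case~1, we have $\mu(g_n)=b_{n+k}\leq b_n$. Monotonicity of $(b_n)$ and the
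Cauchy--Schwarz inequality give, for $j\geq2$,
\[
 (\tau_j-\tau_{j-1})\,b_{n_j}\leq\sum_{n\geq n_{j-1}}b_n\leq c\,\e^{-j}\;,\qquad
 \frac1{\tau_j-\tau_{j-1}}\leq\int_{\tau_{j-1}}^{\tau_j}h^2\;.
\]
Therefore
\[
 \sum_{j\geq2}\frac{\e^j\mu(g_{n_j})}{M(\tau_j)}
 \leq c\int_{\tau_1}^\infty\frac{h^2}M<\infty\;,
\]
and $\e^jg_{n_j}/M(\tau_j)\to0$ $\mu$-almost everywhere. This is enough, because
$r(n)g_n/M(n)\leq\e^{j+1}g_{n_j}/M(\tau_j)$ for $\tau_j\leq n<\tau_{j+1}$.

In Case~3, condition (c) of Step~\ref{step:nu} gives
\[
 \sum_{n\geq\tau_2}\frac{r(n)}{M(n)}\,\mu(Q^nf)
 \leq\sum_{j\geq2}\frac{\e^{j+1}}{M(\tau_j)}\sum_{n\geq\tau_j}\nu Q^nf
 \leq\sum_{j\geq2}\frac c{M(\tau_j)}\leq c\int_{\tau_1}^\infty\frac hM<\infty\;.
\]
Hence $r(n)Q^nf/M(n)\to0$ $\mu$-almost everywhere.
\end{proof}

For reversible chains, we control $r(n)g_n$ simultaneously over a much longer
range of times. Let $\langle\cdot,\cdot\rangle$ be the scalar product of
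$L^2(\pi)$. As in Stein's maximal theorem \cite{Stein}, successive differences
are estimated by the spectral theorem. The bound needed here is in a weighted
$L^1$ space and is local in time.

\begin{step}\label{step:maximal}
Let $R$ be a bounded, self-adjoint, positive semi-definite operator on
$L^2(\pi)$ which maps non-negative functions to non-negative functions. Let
$1\leq l\leq m$ be integers and put $N=R^{m-l}+R^{m+2l}$. For all non-negative
$\varphi,\psi\in L^2(\pi)$,
\[
 \int\psi\,\max_{m\leq n\leq m+l}R^n\varphi\;d\pi
 \leq2\,\langle\psi,N\psi\rangle^{1/2}\langle\varphi,N\varphi\rangle^{1/2}\;.
\]
\end{step}

\begin{proof}
Let $p$ be a real polynomial such that
$|p(\lambda)|\leq\lambda^{m-l}+\lambda^{m+2l}$ for all $\lambda\geq0$. Put
$\chi=\psi\,\mathrm{sign}(p(R)\varphi)$. By the spectral theorem and the
Cauchy--Schwarz inequality,
\[
 \int\psi\,|p(R)\varphi|\,d\pi=\langle\chi,p(R)\varphi\rangle
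 \leq\langle\chi,N\chi\rangle^{1/2}\langle\varphi,N\varphi\rangle^{1/2}
 \leq\langle\psi,N\psi\rangle^{1/2}\langle\varphi,N\varphi\rangle^{1/2}\;.
\]
The last inequality holds because $|\chi|\leq\psi$ and $N$ preserves
non-negativity. We may take $p(\lambda)=\lambda^m$. We may also take
$p(\lambda)=l\lambda^n(\lambda-1)$ for $m\leq n<m+l$, since
$l(1-\lambda)\lambda^l\leq1$ on $[0,1]$ and $l(\lambda-1)\leq\lambda^l$ on
$[1,\infty)$. The result follows on bounding the maximum by
$R^m\varphi+\sum_{n=m}^{m+l-1}|R^{n+1}\varphi-R^n\varphi|$.
\end{proof}

We now define the time windows. Under (A3), put
\[
 \eta(t)=h(t)+1/t\;,\qquad\ell(t)=\sqrt{t/\eta(t)}\;.
\]
Then $\ell(t)\leq t$ and $\ell(t)\to\infty$. For large $t$, uniformly in
$u\in[t/2,2t]$,
\begin{equation}\label{eq:doubling}
 h(u)\asymp h(t)\;,\quad\eta(u)\asymp\eta(t)\;,\quad\ell(u)\asymp\ell(t)\;,\quad
 -L''(u)\asymp h(t)/t\leq\ell(t)^{-2}\;.
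\end{equation}
Fix a large integer $m_0$ and set
\begin{equation}\label{eq:windows}
 l_j=\lceil\ell(m_j)/4\rceil\;,\qquad m_{j+1}=m_j+l_j\;.
\end{equation}
Note that $l_j\leq m_j/2$ and $l_j\asymp\ell(m_j)$.

\begin{step}\label{step:2}
The estimate \eqref{eq:goal} holds in Case~2.
\end{step}

\begin{proof}
Since $s\,d\pi=\kappa\,d\nu$, the kernel $Q$ is a self-adjoint contraction of
$L^2(\pi)$. Put $S=Q^2$. Within this proof, replace $L(t),M(t)$ by
$L(2t),M(2t)$, and define $r,w,h,\eta,\ell$ and the windows accordingly. Since
$g_{2n+1}\leq g_{2n}=S^n1$, we have to show that $S^n1=o(M(n)w(n))$ almost
everywhere. We know that
\begin{equation}\label{eq:one}
 \langle1,S^n1\rangle=\kappa\sum_{k\geq2n}b_k=O(w(n))\;.
\end{equation}

Let $(v_n)$ be non-negative and non-increasing, with
$\sum_{k\geq n}v_k=O(\eta(n)^iw(n))$ for $i=0$ or $1$. Then
$v_n=O(\eta(n)^{i+1}w(n))$. Indeed, for large $n$, the integer
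$d=\lceil1/(4\eta(n))\rceil$ is at most $n/2$, and
\[
 v_n\leq\frac1d\sum_{k\geq n-d}v_k\;,\qquad L(n)-L(n-d)\leq d\,h(n/2)\leq c\;.
\]
Taking $v_n=b_{2n}$ gives $b_{2n}=O(\eta(n)w(n))$. Next take
$v_n=\langle s,S^ns\rangle=\kappa(b_{2n}-b_{2n+1})$. This sequence is
non-increasing because $S$ is a positive semi-definite contraction, and
$\sum_{k\geq n}v_k\leq\kappa b_{2n}$. Thus, for fixed $k\geq0$ and $\psi=Q^ks$,
\begin{equation}\label{eq:psi}
 \langle\psi,S^n\psi\rangle=\langle s,S^{n+k}s\rangle
 \leq\langle s,S^ns\rangle=O(\eta(n)^2w(n))\;.
\end{equation}

By \eqref{eq:doubling} and Taylor's formula, there is a constant $c$,
independent of $j$, such that
\[
 |L(n)-L(m_j)-h(m_j)(n-m_j)|\leq c\;,\qquad m_j-l_j\leq n\leq m_j+2l_j\;.
\]
Put $R=\e^{h(m_j)}S$. In this range of $n$, the operator $r(n)S^n$ equals
$\e^{L(m_j)-m_jh(m_j)}R^n$ up to a scalar factor in $[\e^{-c},\e^c]$. Apply
Step~\ref{step:maximal} with $\varphi=1$, $m=m_j$ and $l=l_j$. Using
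\eqref{eq:one} and \eqref{eq:psi} at the times $m_j-l_j$ and $m_j+2l_j$, we get
\[
 \int\psi\,\max_{m_j\leq n\leq m_{j+1}}r(n)S^n1\;d\pi\leq c\,\eta(m_j)\;.
\]
For large $t$, (A3) gives
$\eta/\ell=\eta^{3/2}t^{-1/2}\leq c\,(h\sqrt{-L''}+t^{-2})$. Hence
\[
 \sum_{j\geq1}\frac{\eta(m_j)}{M(m_j)}
 \leq c\sum_{j\geq1}\int_{m_{j-1}}^{m_j}\frac{\eta}{\ell M}
 \leq c\,(I_2(M)+1)<\infty\;.
\]
It follows that $r(n)S^n1/M(n)\to0$ almost everywhere on $\{Q^ks>0\}$. These
sets cover $\X$, since $\sum_{k\geq0}Q^ks=1$.
\end{proof}

This completes the proof of Theorem~\ref{theo:main}(i).

\begin{step}
Proposition~\ref{prop:noloss} holds.
\end{step}

\begin{proof}
Pass to a power of $P$ as in Step~\ref{step:reduction}, and take $M\equiv1$. We
have $\pi(g_n)=\kappa B_{n-1}=O(w(n))$. Integrating \eqref{eq:tr2} against $\pi$
and applying Step~\ref{step:conv} proves \eqref{eq:beta}. For each $k$, we have
$\nu Q^k(g_n)\leq b_n=o(w(n))$. By Step~\ref{step:transfer}(a),
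$r(n)\|P^n(x,\cdot)-\nu P^n\|_\TV$ tends to $0$ in $L^1(\nu Q^k)$. By
\eqref{eq:pi}, it tends to $0$ in $\pi$-probability, which gives the second
assertion.

For the last assertion it suffices, by Step~\ref{step:transfer}(a), to show that
$g_n(x)=O(b_n)$ for almost every $x$. In situation (a), if $\pi(\{x\})>0$, then
$\nu Q^k(\{x\})>0$ for some $k$, and $g_n(x)\,\nu Q^k(\{x\})\leq b_n$.

In situation (b), we carry out the reduction with the given set $C$. Let $A$
satisfy \eqref{eq:A}, and choose $m$ such that $\nu_0P^{m-1}(A)>0$. Then
$P^m\geq\epsilon\one_C\otimes\nu$ for some $\epsilon>0$, where $\nu$ is
$\nu_0P^{m-1}$ conditioned on $A$. As before, $d\nu/d\pi$ is bounded, so the
conditions of Step~\ref{step:nu} hold for $P^m$. If $g$ is bounded, non-negative
and non-decreasing, then so is $Qg=P^mg-\epsilon\nu(g)\one_C$. Hence each $g_n$
is non-decreasing, and $g_n(x)\,\nu Q^k([x,\infty))\leq b_n$ for all $k$. By
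\eqref{eq:pi}, this gives the claim whenever $\pi([x,\infty))>0$, which is the
case for $\pi$-almost every $x$.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}(ii)}\label{sec:lower}

The chains constructed below have a distinguished state $o$. Their excursions
from $o$ pass through a set $\Y$, and the point visited in $\Y$ determines which
long excursions are possible.

Suppose that we are given a bounded positive sequence $(\alpha_j)_{j\geq1}$ with
$\sum_j\alpha_j=\infty$. Put
\[
 \Gamma_j=\alpha_1+\dots+\alpha_j\;,\qquad\zeta_j=\alpha_j/\Gamma_j\;,\qquad
 \J=\{j\geq j_0:\ \zeta_j\geq j^{-2}\}\;,
\]
where $j_0$ will be taken large. Then $\Gamma_j\to\infty$ and $\zeta_j\to0$. By
the Abel--Dini theorem, $\sum_j\zeta_j=\infty$, and so
$\sum_{j\in\J}\zeta_j=\infty$. We assume that $\zeta_j\leq1/2$ on $\J$. Let
$\Y=\{-1,0,1\}^{\J}$, with the product probability $\xi$ defined by
\[
 \xi(y_j=1)=\xi(y_j=-1)=\zeta_j/2\;.
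\]
By the second Borel--Cantelli lemma,
\begin{equation}\label{eq:BC}
 \text{$\xi$-almost every $y$ has $y_j\neq0$ for infinitely many $j\in\J$.}
\end{equation}

Each state space is the union of $\Y$, with the product topology, and of
countably many isolated points. Each chain reaches $o$ almost surely from every
state, satisfies $P(o,\{o\})>0$, and has a return time $\sigma$ to $o$ with
$\PE_o[\sigma]<\infty$. It is therefore ergodic, with $\pi(\{o\})>0$. We apply
Step~\ref{step:nu} with $s=\one_{\{o\}}$ and $\nu=P(o,\cdot)$, for which
$\nu Q^kf=\PE_o[f(X_{k+1});\,\sigma>k]$. If $\pi(f)<\infty$, it shows that
\begin{equation}\label{eq:ogood}
 \sum_{k>n}\PE_o[f(X_{k+1});\,\sigma>k]=O(w(n))\quad\Longrightarrow\quad o\in\G_f\;.
\end{equation}

\begin{step}
Theorem~\ref{theo:main}{\rm(ii)} holds in Cases~1 and~3.
\end{step}

\begin{proof}
Put $\tau_j=L^{-1}(j)$, $n_j=\lfloor\tau_j\rfloor$ and $h_j=h(\tau_j)$. Let
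$f_j=1$ in Case~1 and $f_j=1/h_j$ in Case~3, and take
$\alpha_j=f_jh_j/M(\tau_j)$. The interval $[\tau_j,\tau_{j+1}]$ contributes at
most $\alpha_j$ to $I_i(M)$, so $\sum_j\alpha_j=\infty$. For $j\in\J$, set
\[
 q_j=h_j\e^{-j}/\zeta_j\leq j^2h_j\e^{-j}\;.
\]
Choose $j_0$ so large that $\sum_{j\in\J}q_j\leq1/2$, and that $h_j\leq1$ and
$n_j\geq2$ on $\J$.

The states are $o$, the points of $\Y$, and the pairs $(j,k)$ with $j\in\J$ and
$1\leq k\leq n_j$. The transitions are as follows.
\begin{itemize}
\item From $o$, stay at $o$ with probability $1/2$. Otherwise draw a point of
 $\Y$ from $\xi$.
\item From $y\in\Y$, move to $(j,1)$ with probability $q_j|y_j|$, and to $o$
 with the remaining probability.
\item From $(j,k)$, move to $(j,k+1)$ if $k<n_j$, and to $o$ if $k=n_j$.
\end{itemize}
Let $f(j,n_j)=f_j$, and $f=1$ elsewhere.

An excursion from $o$ visits $(j,1)$ with probability
$\zeta_jq_j/2=h_j\e^{-j}/2$, and its length is then $n_j+2$. By concavity,
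$h_j(n_j-n)\leq j-L(n)$ for $n\leq n_j$. Also $h_jf_j\leq1$. For $n\geq1$, the
sum in \eqref{eq:ogood} is therefore at most
\[
 \sum_{j\in\J:\,n_j\geq n}h_j\e^{-j}(n_j-n+f_j)
 \leq\sum_{j\geq L(n)}\e^{-j}(j-L(n)+1)\leq c\,w(n)\;.
\]
Hence $\PE_o[\sigma]<\infty$, $\pi(f)<\infty$ and $o\in\G_f$.

The restriction of $\pi$ to $\Y$ is $\pi(\{o\})\,\xi/2$, and the state $(j,n_j)$
has stationary probability $\pi(\{o\})\zeta_jq_j/2\leq q_j/2$. If $y_j\neq0$,
the chain started at $y$ is at this state at time $n_j$ with probability at
least $q_j$. Thus
\[
 \|P^{n_j}(y,\cdot)-\pi\|_f\geq\tfrac12f_jq_j=\tfrac12\Gamma_jM(\tau_j)\e^{-j}
 \geq c\,\Gamma_jM(n_j)w(n_j)\;.
\]
Since $\Gamma_j\to\infty$, \eqref{eq:bad} follows from \eqref{eq:BC}.
\end{proof}

A reversible chain cannot follow a one-way path. We replace these paths by
geometric holding times, whose tails correspond to tangent lines of $L$. From
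now on, (A3) holds and $I_2(M)=\infty$.

\begin{step}\label{step:tangent}
There are integers $0<n_1<n_2<\cdots$ and constants $c,\delta>0$ with the
following property. If $h_j=h(n_j)$ and $L_j(t)=L(n_j)+h_j(t-n_j)$, then
\[
 \sum_j\frac{h_j}{M(n_j)}=\infty\;,\qquad L_j(0)\geq\delta(j-1)\;,\qquad
 \sum_j\e^{-L_j(t)}\leq c\,w(t)\quad\text{for all $t\geq0$.}
\]
\end{step}

\begin{proof}
Consider the windows \eqref{eq:windows}. By \eqref{eq:doubling}, the interval
$[m_j,m_{j+1}]$ contributes at most $c\,h(m_j)/M(m_j)$ to $I_2(M)$. Hence
$\sum_jh(m_j)/M(m_j)=\infty$. If $h(m_j)<1/m_j$, then
$\ell(m_j)\geq m_j/\sqrt2$ and $m_{j+1}\geq7m_j/6$. The points $m_j$ with this
property therefore grow geometrically, and their contribution to the series is
finite. Discard them, and let $n_1<n_2<\cdots$ be the remaining ones. This gives
the first assertion.

Let $W_j\subset[n_j,n_{j+1}]$ be the window with left endpoint $n_j$, and let
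$|W_j|$ be its length. Since $h(n_j)\geq\eta(n_j)/2$, \eqref{eq:doubling} gives
$-L''\geq2\delta|W_j|^{-2}$ on $W_j$, for some $\delta>0$ independent of $j$.
Consequently $\int_{W_j}|u-t|\,|L''(u)|\,du\geq\delta$ for every $t$ outside the
interior of $W_j$.

For $t>0$, Taylor's formula shows that $L_j(t)-L(t)$ is the integral of
$|u-t|\,|L''(u)|$ over the interval with endpoints $t$ and $n_j$. Put $n_0=0$.
If $n_k\leq t<n_{k+1}$, this interval contains at least $|j-k|-1$ of the windows
$W_1,W_2,\dots$ Thus
\[
 L_j(t)-L(t)\geq\delta\,(|j-k|-1)\;.
\]
By continuity, this also holds for $t=0$ and $k=0$. The other two assertions
follow.
\end{proof}

Take $\alpha_j=h_j/M(n_j)$. For $j\in\J$, set
\[
 q_j=\frac{h_j\e^{-L_j(0)}}{\zeta_j}=\Gamma_jM(n_j)\e^{-L_j(0)}\;,\qquad
 \rho_j=\e^{-h_j}\;,\qquad\lambda_j=\frac{1-\rho_j}{1-q_j/\rho_j}\;.
\]
Since $q_j\leq j^2h_j\e^{-\delta(j-1)}$, we can choose $j_0$ so that
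$\sum_{j\in\J}q_j\leq1/4$ and $h_j\leq1/4$ on $\J$. Then
\begin{equation}\label{eq:rho}
 h_j/2\leq1-\rho_j\leq\lambda_j<1\;,\qquad
 \rho_j^2=(1-\lambda_j)\rho_j+\lambda_jq_j\;.
\end{equation}
Put $q(y)=\sum_{j\in\J}q_j|y_j|$. The states are $o$, the points of $\Y$, and
the pairs $(j,z)$ with $j\in\J$ and $z=\pm1$. We refer to
$\{(j,-1),(j,1)\}$ as \emph{level} $j$. The kernel $P$ is defined as follows.
\begin{itemize}
\item From $o$, move into $\Y$ according to the measure $(1-q(y))\,\xi(dy)$, and
 stay at $o$ with probability $\xi(q)>0$.
\item From $y\in\Y$, move to $(j,z)$ with probability $q_j\one_{\{y_j=z\}}$, and
 to $o$ with probability $1-q(y)$.
\item From $(j,z)$, stay at $(j,z)$ with probability $1-\lambda_j$. Otherwise
 draw a point of $\Y$ from $\xi(\cdot\mid y_j=z)$.
\end{itemize}

\begin{step}
The kernel $P$ is reversible and ergodic, and it satisfies \eqref{eq:bad} with
$f\equiv1$.
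\end{step}

\begin{proof}
Consider the measure
\[
 \delta_o+\xi+\sum_{j\in\J}\sum_{z=\pm1}\frac{\zeta_jq_j}{2\lambda_j}\,\delta_{(j,z)}\;.
\]
It is finite, since $\zeta_jq_j/\lambda_j\leq2\e^{-L_j(0)}$. Under this measure,
the flow between $o$ and $dy$ is $(1-q(y))\xi(dy)$ in both directions. The flow
between $(j,z)$ and $dy$ is $q_j\one_{\{y_j=z\}}\xi(dy)$ in both directions. So
$P$ is reversible, and $\pi$ is this measure normalised. Each visit to $\Y$ is
followed by a visit to $o$ with probability at least $3/4$. Thus $o$ is reached
almost surely from every state, and $P$ is ergodic.

Define $\varphi_j(j,z)=z$, $\varphi_j(y)=q_jy_j/\rho_j$ for $y\in\Y$, and
$\varphi_j=0$ elsewhere. Then $|\varphi_j|\leq1$. We have
$P\varphi_j(y)=q_jy_j$ and, by \eqref{eq:rho},
\[
 P\varphi_j(j,z)=(1-\lambda_j)z+\lambda_jq_jz/\rho_j=\rho_jz\;.
\]
At $o$ and at the other levels, $P\varphi_j$ vanishes by the symmetry
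$y_j\mapsto-y_j$. Hence $P\varphi_j=\rho_j\varphi_j$ and $\pi(\varphi_j)=0$. If
$y_j\neq0$, it follows that
\[
 \|P^{n_j}(y,\cdot)-\pi\|_\TV\geq\rho_j^{n_j}|\varphi_j(y)|\geq q_j\e^{-h_jn_j}
 =\Gamma_jM(n_j)w(n_j)\;.
\]
Together with \eqref{eq:BC}, this proves \eqref{eq:bad}.
\end{proof}

\begin{step}
For this kernel, $o\in\G_1$.
\end{step}

\begin{proof}
When the chain leaves level $j$, it spends one unit of time in $\Y$. The
coordinates of $y$ being independent, it then returns to level $j$ with
probability $q_j$, enters level $k\neq j$ with probability $\zeta_kq_k$, and
otherwise moves to $o$. These probabilities do not depend on the past before the
visit to $\Y$.

A \emph{sojourn} at level $j$ starts when the chain enters this level, and lasts
until the chain first reaches $o$ or another level. Its length is independent of
the level at which it ends, and of whether it ends at $o$. It ends at level
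$k\neq j$ with probability $\zeta_kq_k/(1-q_j)$. Let $d_n^{(j)}$ be the
probability that its length exceeds $n$. Then $d_0^{(j)}=d_1^{(j)}=1$ and
\[
 d_n^{(j)}=(1-\lambda_j)\,d_{n-1}^{(j)}+\lambda_jq_j\,d_{n-2}^{(j)}\;,\qquad n\geq2\;.
\]
By \eqref{eq:rho} and induction, $d_n^{(j)}\leq\rho_j^{\,n-1}$.

Put $p_j=2\zeta_jq_j=2h_j\e^{-L_j(0)}$ and $p=\sum_{j\in\J}p_j\leq1/4$. The
probability that an excursion from $o$ consists of sojourns at the levels
$j_1,\dots,j_N$, in this order, is at most $p_{j_1}\cdots p_{j_N}$. Given this
event, $\sigma-2$ is the sum of the $N$ independent sojourn lengths. Let
$D,D_1,D_2,\dots$ be independent with
$\PP(D>n)=\sum_{j\in\J}(p_j/p)\,d_n^{(j)}$, and put $U_N=D_1+\dots+D_N$. Then
\begin{equation}\label{eq:compound}
 \PE_o(\sigma-2-n)_+\leq\sum_{N\geq1}p^N\,\PE(U_N-n)_+\;,\qquad n\geq0\;.
\end{equation}
By \eqref{eq:rho} and Step~\ref{step:tangent},
\[
 \PE(D-n)_+\leq\sum_{j\in\J}\frac{p_j}p\,\frac{\rho_j^{\,n-1}}{1-\rho_j}
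 \leq c\sum_j\e^{-L_j(n)}\leq c\,w(n)\;.
\]
Let $D^*$ be independent of the $D_k$, with $\PP(D^*=k)=\PP(D\geq k)/\PE[D]$ for
$k\geq1$. The last bound shows that $D$ and $D^*$ both have tails $O(w)$. For
integers $u\geq0$, we have
$(u+D-n)_+-(u-n)_+=\sum_{k=1}^D\one_{\{u+k>n\}}$. Summing these increments and
using \eqref{eq:kesten}, we get
\[
 \PE(U_N-n)_+=\PE[D]\sum_{k=0}^{N-1}\PP(U_k+D^*>n)\leq c\,2^Nw(n)\;.
\]
Since $p\leq1/4$, \eqref{eq:compound} gives
$\sum_{k>n+1}\PP_o(\sigma>k)=O(w(n))$. By \eqref{eq:ogood}, $o\in\G_1$.
\end{proof}

Since $\pi(\{o\})>0$, this settles Case~2 and completes the proof of
Theorem~\ref{theo:main}.

\end{document}
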